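# The Negative Modes of Multifidelity Proper Orthogonal Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the role of the negative eigenvalues in multifidelity proper orthogonal decomposition (MFPOD). MFPOD diagonalizes an unbiased but indefinite estimate of a second-moment operator. Its existing theory concerns the leading positive modes, which minimize the unbiased cost function, whereas its algorithm also admits negative modes through a heuristic correction. We show that this correction is essential when high-fidelity snapshots are scarce. For a class of low-fidelity models with eigenvalues $j^{-\beta}$ and model error $\varepsilon\to0$, we compute the mean squared projection error of the span of all positive modes. For weights below one, it matches the $\varepsilon^2$ plateau of low-fidelity POD. For the recommended weight, it has the larger order $\varepsilon^{2\beta/(\beta+1)}$. For weights above one, it does not tend to zero. In contrast, the corrected space of dimension $r$, built from $m_0\ll r$ high-fidelity snapshots, has an error bounded by the spectral tails of the low-fidelity model and of the model discrepancy. This bound needs no spectral gap and holds for all weights in $[1/2,2]$ outside a set of measure $m_0/r$.

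## 1 Introduction

We study the eigenvectors with negative eigenvalues in the multifidelity proper orthogonal decomposition (MFPOD) of Aretz and Willcox [1]. MFPOD builds a reduced space from a few snapshots of an expensive model and many snapshots of a cheap one. It estimates the expected projection error with control variates and diagonalizes the associated operator. Because control variates subtract snapshots, this operator can be indefinite. The algorithm in [1] gives each negative mode a new, nonnegative score, on the grounds that the mode must matter to at least one model. The convergence theory in [1] leaves this correction out. Moreover, the glacier experiment there is far from the large-sample limit: two high-fidelity snapshots lift a 20-dimensional basis past the accuracy at which low-fidelity POD stalls. We ask which modes can produce such a gain.

In multifidelity covariance estimation, indefiniteness is usually treated as a defect. Negative eigenvalues are deleted in the multilevel ensemble Kalman filter [2]. They are avoided by a change of geometry in [3], which also reports large errors after truncation. Other multifidelity basis constructions avoid them by pooling snapshots [4] or by building a separate basis for the discrepancy [5]. In a different field, Laub and Müller [6] observed that negative eigenvalues of similarity matrices can encode useful features.

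The closest analyses are [1, Proposition 1] and the work of Lam et al. [7] on multifidelity active subspaces. Both control the leading eigenspace through a norm of the error in the estimated operator. For a fixed number of high-fidelity samples, such bounds do not decrease as the reduced dimension grows. Bounds relative to the optimal projection error are known for single-fidelity POD [8], but need a sample size at least proportional to the dimension. Bi-fidelity interpolation [9] likewise uses one high-fidelity snapshot per basis vector.

Our contribution is to show that, with few high-fidelity snapshots, the analyzed and the implemented versions of MFPOD behave in opposite ways. Minimizers of the unbiased cost function stall at the scale of the low-fidelity error (Theorem 1), and can lose an order of accuracy against ignoring the high-fidelity data (Theorem 2). The corrected space obeys a finite-sample bound in which only the spectral tail of the discrepancy appears (Theorem 3 and Corollary 1). To our knowledge, these are the first results on the correction. The proofs use two classical tools of spectral theory, the Birman–Schwinger principle and spectral averaging [10], with the control variate weight as the coupling constant.

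Section 2 defines the two spaces and the regime of interest. Section 3 states the results, Section 4 works through two examples, and Section 5 concludes. All proofs are in Appendix A.

## 2 Positive and Negative Modes

This section recalls MFPOD for two models and makes precise what we mean by few snapshots.

### 2.1 MFPOD operator

Let $H$ be a real separable Hilbert space, and let $u_0(\theta),u_1(\theta)\in H$ be square-integrable high- and low-fidelity states for $\theta\sim\mu$. Their discrepancy is $e:=u_0-u_1$. Draw i.i.d. parameters $\theta_1,\dots,\theta_{m_1}$, and evaluate $u_0$ at the first $m:=m_0<m_1$ of them. Define $X,Y,E:\mathbb R^m\to H$ and $A:H\to H$ by

$$
X:=\tfrac1{\sqrt m}[u_0(\theta_i)]_{i\le m},\quad Y:=\tfrac1{\sqrt m}[u_1(\theta_i)]_{i\le m},\quad E:=X-Y,\quad A:=\frac1{m_1}\sum_{i=1}^{m_1}u_1(\theta_i)\otimes u_1(\theta_i).
$$

We allow $m_1=\infty$, meaning $A=\mathbb E[u_1\otimes u_1]$. For a weight $\alpha>0$, the MFPOD operator of [1] is

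$$
\mathcal C_{\rm mf}:=XX^*+\alpha(A-YY^*).
$$

Let $a_1\ge a_2\ge\dots\ge0$ be the eigenvalues of $A$, padded with zeros. Let $H_1$ be the closure of the range of $A$, and let $Q$ be the orthogonal projection onto $H_1^\perp$. Then $QY=0$ (almost surely, if $m_1=\infty$).

For a closed subspace $V$, let $\Pi$ be the orthogonal projection onto $V^\perp$. We measure $V$ by the expected error $\mathcal J(V):=\mathbb E\|\Pi u_0\|^2$ and by the three training errors

$$
\mathcal J_{\rm mc}(V):=\|\Pi X\|_{\rm HS}^2,\qquad \widehat{\mathcal J}_1(V):=\operatorname{tr}(\Pi A),\qquad \widehat{\mathcal J}_e(V):=\|\Pi E\|_{\rm HS}^2 .
$$

No space built from low-fidelity snapshots alone has errors below $\mathcal J(H_1)$ and $\mathcal J_{\rm mc}(H_1)$. We call these values the *plateau* and the *training plateau*.

### 2.2 Positive and corrected spaces

Fix an orthonormal eigenbasis of $\mathcal C_{\rm mf}$, and call its elements positive or negative modes according to the sign of their eigenvalues. Let $H_+$ and $H_-$ be the closed spans of the positive and negative modes.

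The unbiased cost function is $\mathcal J_{\rm mf}(V)=\operatorname{tr}(\Pi\,\mathcal C_{\rm mf})$. Its minimizers of dimension $r\le\dim H_+$ are leading eigenspaces [1, Lemma 1], so they lie in $H_+$. The range of the estimator obtained by deleting negative eigenvalues also lies in $H_+$.

Algorithm 1 of [1] instead scores a mode $v$ with eigenvalue $\lambda\neq0$ by

$$
\lambda^+:=\lambda\quad\text{if }\lambda>0,\qquad \lambda^+:=\|X^*v\|^2\quad\text{if }\lambda<0 .
$$

The *corrected space* $V_\alpha$ is spanned by the $r$ modes with the largest scores. Ties are broken arbitrarily, and if fewer than $r$ eigenvalues are nonzero, all their modes are kept.

### 2.3 Few-snapshot regime

For $\omega>0$, define the $m\times m$ matrix $G(\omega):=Y^*(A+\omega)^{-1}Y$, which decreases in $\omega$. Our condition on the data is that

$$
G(\omega)\succeq gI\quad\text{for some }g>1\text{ and some }\omega>0\text{ with }\omega\ge4\|E\|^2. \tag{L}
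$$

We then write $\kappa:=(1-g^{-1/2})^{-1}$.

Condition (L) can be checked from the snapshots. Informally, it says that the low-fidelity model has more modes above the level of the model error than there are high-fidelity snapshots. If $m_1<\infty$ and the low-fidelity snapshots are linearly independent, then $G(\omega)\to(m_1/m)I$ as $\omega\to0$, so (L) holds whenever $\|E\|$ is small enough. The following is a quantitative example.

**Proposition 1.** *Let $u_1$ be centered Gaussian and $m_1\ge200m$. Suppose that the $100m$-th eigenvalue $\omega$ of the covariance of $u_1$ is positive. Then (L) holds with $g=5$ with probability at least $1-2\exp(-8m)-4\,\mathbb E\|e\|^2/\omega$.*

## 3 Analysis

We first show that the positive modes stall, and then that the correction removes the obstruction. The first result is deterministic and makes no structural assumption on the models.

**Theorem 1.** *Assume (L) and $\alpha\ge1/2$. Then $\operatorname{rank}(QX)\le\dim H_-\le m$, and every closed subspace $V\perp H_-$ satisfies*

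$$
\mathcal J_{\rm mc}(V)\ \ge\ \frac{\mathcal J_{\rm mc}(H_1)}{21\,\kappa^3}.
$$

Thus each direction that the high-fidelity snapshots add to $H_1$ forces a negative eigenvalue. Without the negative modes, a space of any dimension cannot fit even the training snapshots beyond a fixed fraction of the training plateau.

For the expected error we obtain exact asymptotics. We take $m_1=\infty$, which removes all low-fidelity sampling error. Write the Karhunen–Loève expansion as $u_1=\sum_j\sqrt{a_j}\,z_j(\theta)\phi_j$, and fix a draw with

$$
\lim_{n\to\infty}\frac1n\sum_{j=1}^n z_j(\theta_i)z_j(\theta_k)=\delta_{ik},\qquad 1\le i,k\le m. \tag{1}
$$

By the strong law of large numbers, (1) holds almost surely if the $z_j$ are independent and centered with bounded fourth moments, as for centered Gaussian fields.

**Theorem 2.** *Let $m_1=\infty$, let $j^\beta a_j\to1$ for some $\beta>1$, and assume (1). Let $u_0=u_1+\varepsilon f$ for a fixed square-integrable $f$ with $\mathbb E\|Qf\|^2>0$. Write $E=\varepsilon F$, suppose that $QF\ne0$, and let $\sigma_1,\dots,\sigma_m$ be the singular values of $QF$. Then the following hold as $\varepsilon\to0$.*

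*(a) If $\alpha\in(0,1)$ is fixed, then $\mathcal J(H_+)\sim\mathcal J(H_1)=\varepsilon^2\,\mathbb E\|Qf\|^2$.*

*(b) If $\alpha=1+\mathcal O(\varepsilon)$, then*

$$
\mathcal J(H_+)\ \sim\ \frac{\beta-1}{\beta+1}\sum_{j=1}^m\Big(\frac{c_\beta\,\sigma_j^2\,\varepsilon^2}{m}\Big)^{\beta/(\beta+1)},\qquad c_\beta:=\frac{\pi/\beta}{\sin(\pi/\beta)} .
$$

*(c) If $\alpha>1$ is fixed, then $\liminf\mathcal J(H_+)>0$.*

Here $\dim H_+=\infty$. Hence $\mathcal J(H_+)$ is a lower bound for the error of every minimizer of $\mathcal J_{\rm mf}$, and it is the limit of these errors as $r\to\infty$.

The weight recommended in [1, Section 3.4] is the sample covariance of $\|u_0\|^2$ and $\|u_1\|^2$ divided by the sample variance of $\|u_1\|^2$. It equals $1+\mathcal O(\varepsilon)$ whenever that variance is nonzero. With this weight, minimizing the unbiased cost function gives an error floor that exceeds the plateau by a factor of order $\varepsilon^{-2/(\beta+1)}$.

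We now turn to the corrected space. We call the models *nested* if $u_1$ is the orthogonal projection of $u_0$ onto a fixed closed subspace $W$, as for an ideal coarse-grid model.

**Theorem 3.** *Let $r\ge2m$, $t:=a_{r-2m+1}$, and $0<\delta\le1$.*

*(a) For any snapshots, all $\alpha\in[1/2,2]$ outside a set of Lebesgue measure at most $\delta$ satisfy*

$$
\mathcal J_{\rm mc}(V_\alpha)\le 18\,mt/\delta. \tag{2}
$$

*(b) Under (L), every $\alpha\in[1/2,2]$ that satisfies (2) also satisfies*

$$
\widehat{\mathcal J}_e(V_\alpha)\le\frac{400\kappa^2mt}{\delta},\qquad \widehat{\mathcal J}_1(V_\alpha)\le\sum_{j>r-2m}a_j+\frac{400\kappa^2mt}{\delta}. \tag{3}
$$

*(c) Under (L), nested models satisfy (3) with $\delta=1$ for every $\alpha\in[1/2,1]$.*

Apart from (L), the size of the discrepancy does not enter these bounds. At the price of $2m$ dimensions, the corrected space fits all snapshots to an accuracy set by the low-fidelity spectrum. The exceptional set depends on the data, but (2) is computable, so a bad weight can be detected and replaced. Section 4.2 shows that exceptional weights exist.

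To pass to the expected error, let $\tau_k(u)$ be the least mean squared projection error of $u$ over spaces of dimension at most $k$. We use the standard moment condition that, for some $h>1$,

$$
\big(\mathbb E(u,v)^4\big)^{1/2}\le h\,\mathbb E(u,v)^2\qquad\text{for all }v\in H\text{ and }u\in\{u_1,e\}. \tag{4}
$$

**Corollary 1.** *There is an absolute constant $c$ with the following property. Assume (4), let $0<\eta<1$, and suppose that*

$$
m\ge ch^2\big(k+\log(2/\eta)\big),\qquad r\ge8m,\qquad m_1\ge ch^2\big(r+\log(2/\eta)\big).
$$

*Outside an event of probability $\eta$, condition (L) implies*

$$
\mathcal J(V_\alpha)\le\frac{c\,\kappa^2}{\eta}\Big(\tau_{\lfloor r/2\rfloor}(u_1)+\tau_k(e)\Big) \tag{5}
$$

*for all $\alpha\in[1/2,2]$ outside a set of measure at most $m/r$. For nested models, it also implies (5) for every $\alpha\in[1/2,1]$.*

The required number of high-fidelity snapshots depends on the number $k$ of relevant discrepancy modes, and not on $r$.

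**Remark 1.** For nested models, every subspace $V$ of the closed snapshot span with $\dim V\le r$ satisfies $\mathcal J(V)\ge\tau_r(u_1)+\tau_m(e)$. This follows from Pythagoras' theorem, because the projections of $V$ onto $W$ and $W^\perp$ have dimensions at most $r$ and $m$. For algebraically decaying tails and $k$ proportional to $m$, the bound (5) is therefore optimal up to a constant among all methods that form their basis from the snapshots.

## 4 Examples

Both examples can be computed by hand.

### 4.1 Transported front with a constant bias

Let $u_1(\theta)$ be a mean-zero periodic sawtooth, shifted by a uniform angle $\theta$. Its Karhunen–Loève coefficients are $\sqrt2\cos k\theta$ and $\sqrt2\sin k\theta$, and after scaling $j^2a_j\to1$. Let $u_0=u_1+\varepsilon f$, where $f$ is the constant function of unit norm. Take $m=1$, $m_1=\infty$, and $\alpha=1$.

The models are nested, (1) holds for every draw, and (L) holds for small $\varepsilon$ by (9) below. The training errors $\widehat{\mathcal J}_1$ and $\widehat{\mathcal J}_e$ equal the corresponding expected errors, so $\mathcal J^{1/2}\le\widehat{\mathcal J}_1^{1/2}+\widehat{\mathcal J}_e^{1/2}$. Theorem 2(b), Theorem 3(c), and Remark 1 give the following.

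| Space | Expected error as $r\to\infty$ |
|---|---|
| Low-fidelity POD | stalls at $\varepsilon^2$ |
| Minimizer of $\mathcal J_{\rm mf}$ | stalls at a level $\sim\frac13(\pi/2)^{2/3}\varepsilon^{4/3}$ as $\varepsilon\to0$ |
| Corrected MFPOD space | $\sim1/r$ |
| Best space of dimension $r$ | $\sim1/r$ |

The spaces in the second and third rows differ in at most one basis vector.

### 4.2 An exceptional weight

Let $H=\mathbb R^4$ with orthonormal basis $\phi_1,\dots,\phi_4$, and let $m=1$, $m_1=4$, $r=3$, and $0<t<1$. Take the low-fidelity snapshots $2\phi_1,\,2\sqrt t\,\phi_2,\,2\sqrt t\,\phi_3,\,2\sqrt t\,\phi_4$ and the high-fidelity snapshot $\sqrt{3+t/2}\,\phi_1$. Then $a_2=t$, condition (L) holds with $\omega=1$ and $g=2$, and

$$
\mathcal C_{\rm mf}=\operatorname{diag}(3+t/2-3\alpha,\ \alpha t,\ \alpha t,\ \alpha t).
$$

The first entry lies in $(0,\alpha t)$ on an interval of weights that contains $1$ and is longer than $t/4$. On this interval $V_\alpha=\phi_1^\perp$, so $\mathcal J_{\rm mc}(V_\alpha)>3$ and $\widehat{\mathcal J}_1(V_\alpha)=1$, however small $t$ is. Hence the exceptional set in Theorem 3 cannot be removed. Taking $\delta=t/4$ shows that the factor $1/\delta$ is sharp.

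## 5 Conclusion

We have shown that, in the few-snapshot regime, MFPOD needs its negative modes to move substantially past the low-fidelity plateau. Deleting them can make the high-fidelity data harmful. The score proposed in [1] retains the modes that are needed, for all weights outside a small set that can be detected from the training error.

Our results cover two models and a single weight shared by all modes. We have not optimized the constants or tested (L) on the glacier data. Longer model hierarchies and the mode-dependent weights of [1, Algorithm 2] remain open.

## Appendix A: Proofs

Throughout, put $s:=1/\alpha$ and

$$
T:=s\,\mathcal C_{\rm mf}=A-YY^*+sXX^* .
$$

For a mode $v$, write $p:=Y^*v$, $q:=X^*v$, and $w:=E^*v=q-p$. Since $-YY^*\preceq T\preceq A+sXX^*$, the min–max principle shows that

$$
\dim H_-\le m,\quad\text{and the $(j+m)$-th largest positive eigenvalue of $T$ is at most }a_j. \tag{6}
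$$

Whenever $G(\omega)\succeq gI$, define $\Phi:=(A+\omega)^{-1}YG(\omega)^{-1}$. Its range lies in $H_1$, and

$$
Y^*\Phi=I,\qquad \Phi^*(A+\omega)\Phi=G(\omega)^{-1}\preceq g^{-1}I. \tag{7}
$$

Under (L), it follows that

$$
\|\Phi\|\le\omega^{-1/2},\qquad\|X^*\Phi-I\|=\|E^*\Phi\|\le\tfrac12. \tag{8}
$$

The first lemma bounds the energy of a mode in the paired low-fidelity snapshots by its energy in the high-fidelity snapshots.

**Lemma 1.** *Assume (L) and $0<s\le2$.*

*(a) If $v$ is a mode with $Tv=-\nu v$ and $\nu>0$, then $\sqrt\nu\le\|p\|\le3\kappa\|q\|$.*

*(b) If $P$ is the projection onto a closed span of eigenvectors of $T$ with eigenvalues in $[0,t]$, then*

$$
\|Y^*P\|_{\rm HS}\le\kappa\big(2\sqrt{mt}+3\|X^*P\|_{\rm HS}\big).
$$

*Proof.* (a) The eigenvalue equation reads $(A+\nu)v=Yp-sXq$. Pairing it with $v$ gives

$$
\nu\le\|(A+\nu)^{1/2}v\|^2=\|p\|^2-s\|q\|^2\le\|p\|^2 .
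$$

If $\nu>\omega$, then $\|p\|>2\|E\|\ge2\|w\|$, so $\|p\|\le2\|q\|$. If $\nu\le\omega$, apply $\Phi^*$ to obtain $p=\Phi^*(A+\nu)v+s\Phi^*Xq$. By (7), (8), and the last display, $\|p\|\le g^{-1/2}\|p\|+3\|q\|$.

(b) If $t>\omega$, the claim follows from $\|E\|_{\rm HS}\le\sqrt{mt}/2$. For $t\le\omega$, use the identity

$$
Y^*P=\Phi^*AP-\Phi^*TP+s\,\Phi^*XX^*P .
$$

By (8), the last two terms have Hilbert–Schmidt norms at most $t\sqrt{m/\omega}\le\sqrt{mt}$ and $3\|X^*P\|_{\rm HS}$.

The operator $\Phi^*A^{1/2}$ has rank at most $m$ and norm at most $g^{-1/2}$. Thus $g\|\Phi^*AP\|^2_{\rm HS}$ is at most the sum of the $m$ largest eigenvalues of $PAP$. Since $PAP\preceq tI+PYY^*P$, we obtain

$$
\|\Phi^*AP\|_{\rm HS}\le g^{-1/2}\big(\sqrt{mt}+\|Y^*P\|_{\rm HS}\big).
$$

Adding the three bounds and rearranging proves the claim. ∎

The second lemma is a standard spectral averaging estimate (see [10]). We include its short proof.

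**Lemma 2.** *For bounded self-adjoint $N$ and $t\ge0$,*

$$
\int_{\mathbb R}\big\|X^*\mathbf 1_{[0,t]}(N+sXX^*)\big\|_{\rm HS}^2\,ds\le\pi mt .
$$

*Proof.* By monotonicity in $t$, we may assume $t>0$. Complexify $H$ and put $z:=(1+i)t/2$, so that $\mathbf 1_{[0,t]}(x)\le t\operatorname{Im}(x-z)^{-1}$ for real $x$.

Let $M:=X^*(N-z)^{-1}X$. Each nonzero eigenvalue $\xi$ of $M$ has $\operatorname{Im}\xi>0$, because $\operatorname{Im}(N-z)^{-1}$ is positive definite. The resolvent identity gives

$$
\operatorname{tr}X^*(N+sXX^*-z)^{-1}X=\operatorname{tr}M(I+sM)^{-1}=\sum_{\xi\ne0}\frac1{s+1/\xi}.
$$

There are at most $m$ terms, and the imaginary part of each integrates to $\pi$. ∎

### Proof of Proposition 1

Let the columns of $\Psi$ be the leading $100m$ covariance eigenvectors, each divided by the square root of its eigenvalue. Then $\Psi^*u_1$ is standard Gaussian and $\omega\Psi^*\Psi\preceq I$.

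For an $N\times n$ standard Gaussian matrix with $N\ge n$, each of the events $\sigma_{\max}>\sqrt N+\sqrt n+x$ and $\sigma_{\min}<\sqrt N-\sqrt n-x$ has probability at most $\exp(-x^2/2)$ [11, Theorem II.13]. Taking $x=4\sqrt m$ gives $\Psi^*A\Psi\preceq4I$ and $Y^*\Psi\Psi^*Y\succeq25I$, except with probability $2\exp(-8m)$. Then

$$
G(\omega)\succeq Y^*\Psi\big(\Psi^*(A+\omega)\Psi\big)^{-1}\Psi^*Y\succeq5I .
$$

Finally, Markov's inequality gives $\mathbb P(4\|E\|^2>\omega)\le4\,\mathbb E\|e\|^2/\omega$. ∎

### Proof of Theorem 1

Let $\sigma_1\ge\sigma_2\ge\dots$ be the nonzero singular values of $QX=QE$, so that $\sum_j\sigma_j^2=\mathcal J_{\rm mc}(H_1)$. Fix $j$, and let $R_j\subset\mathbb R^m$ be spanned by the first $j$ right singular vectors. By (8), $B:=X^*\Phi$ is invertible and $\|B\|\le3/2$.

For $p\in B^{-1}R_j$, use the pseudoinverse to define

$$
b:=-(X^*Q)^\dagger Bp\in H_1^\perp,\qquad v:=\Phi p+b .
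$$

Then $X^*v=0$, $Y^*v=p$, and $\|b\|\le\frac32\|p\|/\sigma_j$. These vectors $v$ form a space of dimension $j$. Put $\nu:=4\sigma_j^2/(9\kappa)$, which is at most $\omega$. By (7),

$$
((T+\nu)v,v)=((A+\nu)\Phi p,\Phi p)+\nu\|b\|^2-\|p\|^2\le(g^{-1}+\kappa^{-1}-1)\|p\|^2\le0 .
$$

By the min–max principle, the $j$-th lowest eigenvalue of $T$ is at most $-4\sigma_j^2/(9\kappa)$. Together with (6), this proves the bounds on $\dim H_-$.

By Lemma 1(a), the corresponding mode $v_j$ satisfies $\|X^*v_j\|^2\ge4\sigma_j^2/(81\kappa^3)$. If $V\perp H_-$, then $\mathcal J_{\rm mc}(V)\ge\sum_j\|X^*v_j\|^2$, and the claim follows. ∎

### Proof of Theorem 2

Let $\Pi$ be the projection onto $H_+^\perp$. We begin with three observations.

First, for fixed $x>0$ and $\nu\to0$,

$$
Y^*(xA+\nu)^{-1}Y=g_x(\nu)\,(I+o(1)),\qquad g_x(\nu):=\frac{c_\beta}{m}\,x^{1/\beta-1}\nu^{-1/\beta}. \tag{9}
$$

Indeed, the $(i,k)$ entry is $m^{-1}\sum_j d_jz_j(\theta_i)z_j(\theta_k)$ with $d_j:=a_j/(xa_j+\nu)$. The weights $d_j$ are nonincreasing and bounded by $1/x$. Their sum is asymptotic to $\int_0^\infty(x+\nu y^\beta)^{-1}dy=mg_x(\nu)\to\infty$. Summation by parts and (1) give (9). In particular, (7) is available with arbitrarily large $g$, for a $\Phi$ independent of $\varepsilon$.

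Second, Minkowski's inequality gives

$$
\big|\mathcal J(H_+)^{1/2}-\operatorname{tr}(\Pi A)^{1/2}\big|\le\varepsilon\,(\mathbb E\|f\|^2)^{1/2}. \tag{10}
$$

Third, if $\operatorname{tr}(\Pi A)=\sum_ja_j\|\Pi\phi_j\|^2\to0$, then $\Pi\to0$ strongly on $H_1$.

**(a)** Put $c:=s/(s-1)>0$. Expanding the product verifies that

$$
T=A+(s-1)(Y+cE)(Y+cE)^*-cEE^*. \tag{11}
$$

Let $b_j$ be the left singular vectors of $QF$ with $\sigma_j>0$, and set $v_j:=b_j-c\varepsilon\Phi F^*b_j$. Their Gram matrix is $I+\mathcal O(\varepsilon^2)$, and $(Y+cE)^*v_j=\mathcal O(\varepsilon^2)$. By (7) and (11), all $(Tv_i,v_j)$ are $\mathcal O(\varepsilon^2)$, and

$$
(Tv_j,v_j)\le(c^2/g-c)\,\sigma_j^2\varepsilon^2+o(\varepsilon^2).
$$

The projection $\Pi$ minimizes $\operatorname{tr}(PT)$ over orthogonal projections $P$. We compare it with the projection onto the span of the $v_j$, and then let $g\to\infty$. This gives $\operatorname{tr}(\Pi T)\le-c\,\varepsilon^2\|QF\|_{\rm HS}^2+o(\varepsilon^2)$. Using (11) to bound $\operatorname{tr}(\Pi T)$ from below, we get

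$$
\varepsilon^{-2}\operatorname{tr}(\Pi A)+c\|QF\|_{\rm HS}^2\le c\|\Pi F\|_{\rm HS}^2+o(1). \tag{12}
$$

Thus $\operatorname{tr}(\Pi A)=\mathcal O(\varepsilon^2)$, so $\Pi\to0$ strongly on $H_1$ and $\Pi F=\Pi QF+o(1)$. Substituting this into (12) yields

$$
\operatorname{tr}(\Pi A)=o(\varepsilon^2),\qquad (I-\Pi)QF\to0 .
$$

Vectors orthogonal to both $H_1$ and the range of $QF$ lie in $\ker T$, so $\Pi$ fixes them. Hence $\Pi\to Q$ strongly. Dominated convergence gives $\mathbb E\|\Pi f\|^2\to\mathbb E\|Qf\|^2$. Since $\mathbb E\|\Pi u_1\|^2=o(\varepsilon^2)$, part (a) follows.

**(b)** Put $\gamma:=2\beta/(\beta+1)<2$ and $b:=(\beta-1)/(\beta+1)$. With $\widetilde F:=\sqrt s\,F+\varepsilon^{-1}(\sqrt s-1)Y$, we have

$$
T+(x-1)A=T_x+\varepsilon^2\widetilde F\widetilde F^*,\qquad T_x:=xA+\varepsilon(Y\widetilde F^*+\widetilde FY^*).
$$

The coefficients in $\widetilde F$ are bounded because $s=1+\mathcal O(\varepsilon)$. For $x>0$, the form of $T_x$ is nonnegative on $\ker Y^*$, so $T_x$ has at most $m$ negative eigenvalues.

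To locate them, fix $y>0$ and set $\nu:=y\varepsilon^\gamma$ and $R:=(xA+\nu)^{-1/2}$. Then

$$
R(T_x+\nu)R=I+\varepsilon\sqrt{\frac{g_x(\nu)}{\nu}}\;Z\Sigma Z^*,\qquad Z:=\Big[\frac{RY}{\sqrt{g_x(\nu)}},\ \sqrt\nu R\widetilde F\Big],\quad\Sigma:=\begin{pmatrix}0&I\\I&0\end{pmatrix}.
$$

Since $\sqrt\nu R\to Q$ strongly, the second block of $Z$ tends to $QF$. The first block has range in $H_1$, and its Gram matrix tends to $I$ by (9). Therefore $Z^*Z\to\operatorname{diag}(I,F^*QF)$. The nonzero eigenvalues of $Z\Sigma Z^*$ are those of $\Sigma Z^*Z$, whose eigenvalues converge to $\pm\sigma_1,\dots,\pm\sigma_m$. Moreover,

$$
\varepsilon^2g_x(\nu)/\nu=c_\beta\,x^{1/\beta-1}y^{-1-1/\beta}/m
$$

does not depend on $\varepsilon$.

Congruence preserves the number of negative eigenvalues. For all but finitely many $y$, the number of eigenvalues of $T_x$ below $-y\varepsilon^\gamma$ is therefore eventually

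$$
\#\big\{j:\ y<x^{-b}(c_\beta\sigma_j^2/m)^{\beta/(\beta+1)}\big\}.
$$

Let $n(x):=\min_P\operatorname{tr}P(T+(x-1)A)$ be the sum of the negative eigenvalues of $T+(x-1)A$. Dropping $\varepsilon^2\widetilde F\widetilde F^*$ changes this sum by $\mathcal O(\varepsilon^2)$. Hence

$$
\varepsilon^{-\gamma}n(x)\to-Kx^{-b},\qquad K:=\sum_{j=1}^m(c_\beta\sigma_j^2/m)^{\beta/(\beta+1)} .
$$

Since $\Pi$ attains the minimum at $x=1$, we have $n(x)\le n(1)+(x-1)\operatorname{tr}(\Pi A)$. For $0<x'<1<x$, this gives

$$
K\frac{1-x^{-b}}{x-1}\le\liminf\frac{\operatorname{tr}(\Pi A)}{\varepsilon^\gamma}\le\limsup\frac{\operatorname{tr}(\Pi A)}{\varepsilon^\gamma}\le K\frac{(x')^{-b}-1}{1-x'} .
$$

Letting $x,x'\to1$ shows that $\operatorname{tr}(\Pi A)\sim bK\varepsilon^\gamma$. Part (b) follows from (10), because $\gamma<2$.

**(c)** Choose $g>1/(1-s)$ in (7). The norm limit $T_0:=A-(1-s)YY^*$ of $T$ satisfies $\Phi^*T_0\Phi\prec0$. Hence there is $\nu_0>0$ such that, for small $\varepsilon$, some mode $v$ has $(Tv,v)\le-\nu_0$. It follows that $\|\Pi Y\|^2\ge\|Y^*v\|^2\ge\nu_0$.

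If $\mathcal J(H_+)\to0$ along a sequence, then (10) and the third observation give $\Pi Y\to0$. This is a contradiction. ∎

### Proof of Theorem 3

Write the projection onto $V_\alpha^\perp$ as $\Pi=P+P'$. Here $P$ projects onto the closed span of $\ker T$ and the discarded positive modes, and $P'$ projects onto the span of the discarded negative modes.

If a positive mode is discarded, then at least $r-m$ positive modes with no smaller eigenvalues are kept. By (6),

$$
0\preceq PTP\preceq tI,\qquad\operatorname{tr}(PT)\le\sum_{j>r-2m}a_j. \tag{13}
$$

If a negative mode is discarded, then at least $r-m+1$ positive modes are kept. By (6), one of them has score at most $\alpha t$, and hence so does the discarded mode. Therefore

$$
\|X^*P'\|_{\rm HS}^2\le\alpha mt. \tag{14}
$$

**(a)** Apply Lemma 2 with $N=A-YY^*$. Since $|d\alpha/ds|\le4$ on $[1/2,2]$,

$$
\int_{1/2}^2\|X^*\mathbf 1_{[0,t]}(T)\|_{\rm HS}^2\,d\alpha\le4\pi mt\le16mt .
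$$

Outside a set of measure at most $\delta$, the integrand is at most $16mt/\delta$. By (13), the integrand dominates $\|X^*P\|^2_{\rm HS}$. Adding (14) gives (2).

**(b)** Lemma 1, together with (2) and (14), gives

$$
\|Y^*\Pi\|_{\rm HS}^2\le\kappa^2\big(2+3\sqrt{18}\big)^2\frac{mt}\delta+18\kappa^2mt\le\frac{235\,\kappa^2mt}{\delta}.
$$

The bound on $\widehat{\mathcal J}_e$ follows from $E=X-Y$ and $(\sqrt{18}+\sqrt{235})^2<400$. The bound on $\widehat{\mathcal J}_1$ follows from $A\preceq T+YY^*$, from $\operatorname{tr}(P'T)\le0$, and from (13).

**(c)** Now $1\le s\le2$, and nestedness gives $E^*A=0$ and $E^*Y=0$. Let $v$ be an element of the eigenbasis in the range of $P$, with $Tv=\lambda v$ and $0\le\lambda\le t$.

Applying $E^*$ gives $\lambda w=sE^*Eq$, so $\lambda\,w\cdot q=s\|Eq\|^2$. If $\lambda>0$, this shows that $w\cdot q\ge0$. If $\lambda=0$, then $Eq=0$ and $w\cdot q=(v,Eq)=0$. In both cases,

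$$
(Av,v)=\lambda+\|q-w\|^2-s\|q\|^2\le\lambda+\|w\|^2. \tag{15}
$$

Put $\zeta:=sq-p=w+(s-1)q$. Since $w\cdot q\ge0$, we have

$$
\|w\|\le\|\zeta\|,\qquad \zeta\cdot p=s\,\zeta\cdot q-\|\zeta\|^2\ge-\|\zeta\|^2 .
$$

Suppose first that $0<t\le\omega$, so that $G:=G(t)\succeq gI$. The eigenvalue equation reads $(A+t)v=(t+\lambda)v-Y\zeta-sEq$. Applying $Y^*(A+t)^{-1}$, which annihilates the range of $E$, gives

$$
p=(t+\lambda)Y^*(A+t)^{-1}v-G\zeta .
$$

Pairing with $\zeta$ yields

$$
(1-g^{-1})\|G^{1/2}\zeta\|^2\le2t\,\|G^{1/2}\zeta\|\,\|G^{-1/2}Y^*(A+t)^{-1}v\| .
$$

Hence $\|w\|\le2\kappa t\,\|G^{-1/2}Y^*(A+t)^{-1}v\|$. The operator on the right has squared Hilbert–Schmidt norm at most $m/t$. Summing over $v$ gives

$$
\|E^*P\|_{\rm HS}^2\le4\kappa^2mt. \tag{16}
$$

For $t=0$, run the same argument with $t'>0$ and let $t'\to0$. For $t>\omega$, (16) follows from $\|E\|^2_{\rm HS}\le mt/4$.

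For the discarded negative modes, Lemma 1(a) and (14) give

$$
\operatorname{tr}(P'A)\le\|Y^*P'\|_{\rm HS}^2\le9\kappa^2mt,\qquad\|E^*P'\|_{\rm HS}^2\le16\kappa^2mt .
$$

Together with (13), (15), and (16), this proves (3) with $\delta=1$. ∎

### Proof of Corollary 1

We use the following result of Oliveira [12, Theorem 3.1]. Let a random vector in $\mathbb R^d$ satisfy the moment inequality in (4), with second-moment matrix $S$. With probability at least $1-\eta'$, the sample second-moment matrix of $n$ independent copies dominates

$$
\Big(1-7h\sqrt{(d+2\log(2/\eta'))/n}\Big)S .
$$

Let $(u,d,n)$ be either $(u_1,\lfloor r/2\rfloor,m_1)$ or $(e,k,m)$. Let $R$ project onto a space attaining $\tau_d(u)$, and let $\widehat{\mathbb E}$ denote the mean over the $n$ samples, with $\widehat{\mathbb E}=\mathbb E$ if $n=\infty$. For $c$ large enough, Oliveira's result and Markov's inequality show that each of the events

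$$
\widehat{\mathbb E}[Ru\otimes Ru]\succeq\tfrac14\mathbb E[Ru\otimes Ru],\qquad \widehat\tau(u):=\widehat{\mathbb E}\|u-Ru\|^2\le4\tau_d(u)/\eta
$$

fails with probability at most $\eta/4$. Assume that all four events hold. By Minkowski's inequality, every orthogonal projection $\Pi$ then satisfies

$$
(\mathbb E\|\Pi u\|^2)^{1/2}\le2(\widehat{\mathbb E}\|\Pi u\|^2)^{1/2}+2\widehat\tau(u)^{1/2}+\tau_d(u)^{1/2}. \tag{17}
$$

By the optimality of POD for the low-fidelity snapshots, $\sum_{j>\lfloor r/2\rfloor}a_j\le\widehat\tau(u_1)$. Since $r\ge8m$, this sum contains all terms with $j>r-2m$, and at least $r/4$ of its terms are no smaller than $t$. Hence $rt\le4\widehat\tau(u_1)$.

Theorem 3 with $\delta=m/r$ now bounds both $\widehat{\mathcal J}_1(V_\alpha)$ and $\widehat{\mathcal J}_e(V_\alpha)$ by $1601\kappa^2\widehat\tau(u_1)$ for the stated weights. Inserting these bounds into (17) and using $u_0=u_1+e$ proves (5). ∎
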